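# DISTRIBUTED NASH EQUILIBRIUM SEEKING WITH THE OPTIMAL DETERMINISTIC COMPETITIVE RATIO FOR STRONGLY MONOTONE GAMES OF POWER GENERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly electricity users can bring their generators to a Nash equilibrium (NE) when each generator has a ramp limit and its marginal cost is measured, without noise, only at outputs it has visited. Let $T$ be the time needed if the NE were known in advance, and let one network-wide exchange of messages take time $\epsilon$. For strongly monotone Lipschitz games with interval constraints, we give a distributed algorithm that always respects the constraints and the ramp limits. From any feasible state it comes within $O(\epsilon)$ of the NE by time $11T+O(\epsilon\log(1/\epsilon))$, and then converges exponentially. For quadratic operating costs, as in the game of Nguyen, Hoang and Ahn, the same algorithm has the factor 1 in place of 11. No deterministic algorithm achieves a factor below 11 for all numbers of players and all ramp limits, even in aggregative games with player-specific nonlinear prices. For linear prices with a common slope and convex costs, the best factor lies between 10 and 11.

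*Key words and phrases.* Aggregative game, distributed algorithm, limited control authority, competitive ratio, smart grid.

## 1. Introduction

Users of a smart grid who own generators affect each other through the electricity price, so their decisions are naturally modeled as a game [11], [13]. Loads stay constant only for a limited slot of time, and a generator cannot change its output at once. The time spent in reaching the equilibrium therefore matters.

We consider $N$ players who seek the Nash equilibrium (NE)

$$x_i^*=\arg\min_{x_i\in A_i}f_i(x_i,x_{-i}^*),\qquad i=1,\dots,N,\tag{1}$$

under limited control authority (LCA) [8], which we impose as a ramp limit $|\dot x_i|\le R_i$. No trajectory reaches $x^*$ before the time $T=\max_i|x_i(0)-x_i^*|/R_i$. We ask how close to $T$ a distributed algorithm can come.

Our starting point is the work of Nguyen, Hoang and Ahn [13] on quadratic operating costs and linear prices. There, LCA means that each player tracks the aggregate at its own rate. With generation limits, Theorems 5.4 and 6.3 of [13] give local exponential convergence. They assume Slater's condition, strict complementarity, diagonal dominance and an unquantified separation of time scales.

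Later results are global. Liang et al. [9] obtain exponential convergence of projected gradient play with average tracking, and Liu and Huang [10] extend it to jointly connected weight-balanced networks. Neither work imposes a ramp limit. With bounded inputs, Ye [16] proves global asymptotic convergence in unconstrained games, and Fang, Lü and Wen [7] obtain finite-time convergence with bounded gradient dynamics. The model-free scheme of [15] has bounded update rates and converges locally to a residual set. Fixed-time and prescribed-time methods [14], [12] meet a chosen deadline, which a ramp limit rules out once $T$ exceeds that deadline. To our knowledge, none of these works bounds the convergence time by a universal multiple of $T$.

As in the algorithms of [9], [10], [13], our players evaluate marginal costs only at outputs they actually produce. Finding the NE then becomes a search problem, and we borrow from linear search. The doubling path and its optimal ratio 9 are classical [3], [2]; see [5] for several searchers and [1] for search with an untrusted hint. Running an iterative solver in a sampled loop with a plant is familiar from feedback equilibrium seeking [4].

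Our first contribution is an algorithm for strongly monotone Lipschitz games with scalar actions. It needs time $11T$, plus an overhead that vanishes with the communication time (Theorem 4.2). The factor is independent of the number of players, the conditioning and the ramp limits. Second, for quadratic costs the same algorithm brings every player to equilibrium in that player's own minimum time, up to the overhead. This covers the game of [13] from every feasible state, without the four assumptions above (Corollary 4.3). Third, 11 is optimal among deterministic algorithms when the number of players, the ramp limits and the nonlinear prices are unrestricted (Theorem 5.1). For the linear prices of [13] with convex costs we prove the lower bound 10 (Theorem 5.2); the exact value in that subclass remains open.

Section 2 collects preliminaries and Section 3 formulates the game. Section 4 presents the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. The communication model and the proofs are in the appendices.

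We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_R=\max_i|v_i|/R_i$, and $\bar x=\sum_ix_i$. A box is a product of nonempty closed intervals, possibly unbounded, and $\Pi_B$ is the projection onto a box $B$.

## 2. Preliminary

### 2.1. Strongly monotone variational inequalities

Let $F$ be $\mu$-strongly monotone and $L$-Lipschitz on a box $A$, with $L>\mu>0$. There is a unique $x^*\in A$ with $F(x^*)^\top(x-x^*)\ge0$ for all $x\in A$ [6, Theorem 2.3.3]. For a box $B\subseteq A$, put

$$q=\sqrt{1-\frac{\mu^2}{L^2}},\quad \kappa=\frac{1+q}{1-q},\quad \Phi_B(z)=\Pi_B\Big(z-\frac{\mu}{L^2}F(z)\Big),\quad E(z)=\frac{\|z-\Phi_A(z)\|}{1-q}.$$

Expanding the square shows that $\Phi_B$ is $q$-Lipschitz. It fixes $x^*$ whenever $x^*\in B$. The triangle inequality then gives the standard error bound

$$\|z-x^*\|\le E(z)\le\kappa\|z-x^*\|,\qquad z\in A.\tag{2}$$

Note that $E(z)$ uses the value of $F$ only at $z$.

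### 2.2. Search on a line

A *path* is a 1-Lipschitz function $\zeta$ with $\zeta(0)=0$. Its *covered radius* $m(t)$ is the largest $r$ with $[-r,r]\subseteq\zeta([0,t])$.

Put $\ell_0=1$ and $\tau_{-1}=0$. Let $\tau_j$ be the first time at which $m=\ell_j+1$, or $\infty$ if there is none. When $\tau_j$ is finite, let $\ell_{j+1}=\max_{t\le\tau_j}|\zeta(t)|$. The *scale* of the path is $\ell(t)=\ell_j$ for $\tau_{j-1}\le t<\tau_j$. It is nondecreasing, and $m(t)<\ell(t)+1$.

We need a finite-horizon variant of the classical lower bound of [3], [2].

**Lemma 2.1.** *Let $0\le\beta<9$ and $\lambda\in\{0,1\}$. There is an integer $H\ge1$ such that no path on $[0,H]$ satisfies*

$$k+\lambda|\zeta(k)|\le(\beta+\lambda)\ell(k)+70\qquad\text{for all }k=0,1,\dots,H.\tag{3}$$

*Proof.* See Appendix B.

## 3. Game formulation

The grid has $n$ metered units, of which $N$ are players. Player $i$ chooses $x_i$ in a closed interval $A_i$, and $A=\prod_iA_i$. Its cost is

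$$f_i(x)=U_i(x_i)+V_i(x),$$

where $U_i$ is the operating cost and $V_i$ is the bill. Put $g_i=U_i'$, $G_i=\partial V_i/\partial x_i$ and $F=g+G$.

In the game of power generation, a player with consumption $c_i$ pays

$$V_i(x)=J_i(\bar x)(c_i-x_i).\tag{4}$$

The model of [13] has $U_i=\phi_ix_i^2+\psi_ix_i+\text{const}$ and the linear price

$$J_i(\bar x)=\rho(\alpha-\bar x)+\sigma_i,\qquad\rho>0,\tag{5}$$

where $\alpha$ is the net uncontrollable consumption of the grid.

Fix numbers $\underline m_i\le\overline m_i$. Call a tuple $\tilde g$ *admissible* if all difference quotients of each $\tilde g_i$ on $A_i$ lie in $[\underline m_i,\overline m_i]$. The following assumption holds throughout.

**Assumption 1.** The true tuple $g$ is admissible. For every admissible $\tilde g$, the map $\tilde g+G$ is $\mu$-strongly monotone and $L$-Lipschitz on $A$. The players know $\mu$ and $L$.

Such constants exist whenever $G$ is Lipschitz and $x\mapsto\operatorname{diag}(\underline m_i)x+G(x)$ is strongly monotone. Each $f_i$ is then convex in $x_i$, so the unique NE is the point $x^*$ of Section 2.1.

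A trajectory starts at $x^0\in A$. It is *feasible* if it stays in $A$ and each $x_i$ is $R_i$-Lipschitz in time, where $R_i>0$. Put

$$T_i=|x_i^0-x_i^*|/R_i,\qquad T=\max_iT_i.$$

Player $i$ knows $A_i$, $R_i$ and $V_i$. It measures $g_i(x_i(t))$ exactly and may store its measurements.

Time is divided into *cycles* of length $\epsilon$. Suppose each player holds $z_i$ and $g_i(z_i)$ at the start of a cycle. By its end, player $i$ knows $F_i(z)$, $E(z)$ and the conjunctions of two flags set by the players at its start. Appendix A realizes a cycle by messages between neighbors.

## 4. A distributed algorithm for the game under ramp limits

The players first fit affine marginal costs and head for the equilibrium of the fitted game. If a measurement contradicts the fit, they search along a doubling path while the network solves the game on the outputs visited so far. Put $\eta=\frac\epsilon2\min_iR_i$.

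---

**Algorithm 1**

1. **Localize** (one cycle). Compute $E(x^0)$ and replace each $A_i$ by $A_i\cap[x_i^0-E(x^0),x_i^0+E(x^0)]$. From now on, $A$ and $E$ refer to the reduced box.

2. **Probe** (two cycles). Each player visits another point of $A_i$ within distance $\epsilon R_i$ and returns. Let $\hat g_i$ be the affine function through its two measurements. If $A_i$ is a point, let $\hat g_i=g_i$. Define $\hat\Phi$ and $\hat E$ from $\hat g+G$.

3. **Predict.** The players rest. Starting from $z=x^0$, apply $z\leftarrow\hat\Phi_A(z)$ once per cycle, and stop at the first $z$ with $\hat E(z)\le\eta$.

4. **Advance.** Each player moves toward $z_i$ at speed $R_i$ and stops there. At the start of every cycle it flags whether $g_i(x_i)=\hat g_i(x_i)$ and whether $x_i=z_i$. At the end of the cycle, go to Step 5 if some player found a mismatch. Otherwise go to Step 6 if all had arrived. Let $\theta\ge\epsilon$ be the duration of this step.

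5. **Search.** Spend time $\theta$ returning to $x^0$, and reset $z=x^0$. Then run the following in parallel.
   - *Slow dynamic:* $x_i=\Pi_{A_i}(x_i^0+R_i\zeta)$, where $\zeta$ is the unit-speed path with turning points $2\theta,-4\theta,8\theta,\dots$
   - *Fast dynamic:* in every cycle compute $E(z)$ from stored measurements. If $E(z)\le\eta$, go to Step 6. Otherwise set $z\leftarrow\Phi_B(z)$, where $B$ is the product of the intervals visited before the cycle.

6. **Finish.** Each player moves to $z_i$ at speed $R_i$, and flags confirm that all have arrived. With $B=A\cap\prod_i[z_i-\eta,z_i+\eta]$, repeat forever: compute $\Phi_B(x)$ in one cycle and move there in the next.

---

A wrong fit may predict a point much farther away than $x^*$. The next lemma shows that the players never follow it for much longer than $T$.

**Lemma 4.1.** *Step 4 lasts $\theta\le T+3\epsilon$. Whenever Step 6 is entered, $\|z-x^*\|\le\eta$.*

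*Proof.* See Appendix B.

Let $\Delta=2\sqrt N\kappa\|x^0-x^*\|$, and let $K$ be the least nonnegative integer with $\kappa\Delta q^K\le\eta$. For a fixed game and initial state, $K=O(\log(1/\epsilon))$ as $\epsilon\to0$.

**Theorem 4.2.** *Under Assumption 1, for every $x^0\in A$ and every $\epsilon>0$, Algorithm 1 produces a feasible trajectory with $\|x(t)-x^*\|\le\Delta$ for all $t$. Moreover,*

$$\|x(t)-x^*\|_\infty\le\min\{\eta,\Delta\}\;q^{\lfloor(t-t^\sharp)/(2\epsilon)\rfloor}\qquad\text{for }t\ge t^\sharp:=11T+(3K+35)\epsilon.\tag{6}$$

*If every $U_i$ is quadratic, then (6) holds with $t^\sharp=T+(K+9)\epsilon$, and each player satisfies*

$$|x_i(t)-x_i^*|\le2\eta\qquad\text{for }t\ge T_i+(K+5)\epsilon.\tag{7}$$

*Proof.* See Appendix B.

In the game of [13], the Jacobian of $F$ is $\rho\mathbf 1\mathbf 1^\top+\operatorname{diag}(2\phi_i+\rho)$. When all $\phi_i>-\rho/2$, Assumption 1 holds with $\underline m_i=\overline m_i=2\phi_i$, any positive $\mu\le\min_i(2\phi_i+\rho)$ and any $L\ge N\rho+\max_i(2\phi_i+\rho)$. This gives the following.

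**Corollary 4.3.** *Consider the quadratic game (4)–(5) with $\phi_i>-\rho/2$ and arbitrary closed intervals $A_i$, and let the players know such bounds $\mu,L$. For every feasible initial state and every $\epsilon>0$, Algorithm 1 is feasible and satisfies (7), as well as (6) with $t^\sharp=T+(K+9)\epsilon$.*

For $N\ge2$, the condition $\phi_i>(N-3)\rho/2$ of [13] implies $\phi_i>-\rho/2$.

**Remark 1.** (Tracking at individual rates) The estimate by which [13] expresses LCA is also available. Let $s=(\bar x-\alpha)/n$, and let each cycle deliver the value of $s$ at its start. Let $\tilde s(t)$ be the linear interpolant of these samples, delayed by $2\epsilon$. For any $\gamma_i>0$, the filter $\dot y_i=-\gamma_i(y_i-\tilde s)+\dot{\tilde s}$ gives, for $t\ge2\epsilon$,

$$|y_i(t)-s(t)|\le\frac{3\epsilon}{n}\sum_jR_j+|y_i(2\epsilon)-\tilde s(2\epsilon)|\,e^{-\gamma_i(t-2\epsilon)}.$$

**Remark 2.** (Information and memory) If the costs are known in closed form, time close to $T$ is easy to achieve: compute first and move afterwards. Algorithm 1 obtains it for quadratic costs from measurements, and keeps the factor 11 when the costs turn out not to be quadratic. Unlike the algorithms of [13], it uses synchronized cycles, and in Step 5 each player stores its own measured cost curve. That curve is never transmitted.

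## 5. Lower bounds for the game under ramp limits

The *public data* of a game are $N$, $x^0$, and all $A_i$, $R_i$, $V_i$, $\underline m_i$, $\overline m_i$. A *strategy* for given public data assigns a feasible trajectory to every admissible $g$, subject to causality: if $x$ is the trajectory for $g$, and each $\tilde g_i$ equals $g_i$ on a neighborhood of $x_i([0,t])$, then the trajectory for $\tilde g$ equals $x$ on $[0,t]$. This covers deterministic centralized algorithms with unlimited memory and instantaneous computation.

A strategy is *$c$-competitive* if, for every admissible $g$ with $T\ge1$,

$$\|x(t)-x^*\|_R\le1\qquad\text{for all }t\ge cT.$$

For fixed public data, $K=O(\log(2+T/\epsilon))$. Thus for every $c>11$, Algorithm 1 is $c$-competitive once $\epsilon$ is small enough.

**Theorem 5.1.** *For every $c<11$ there are public data with no $c$-competitive strategy. They have bills of the form (4) with smooth player-specific prices, compact $A_i$, slope bounds $[3/4,5/4]$, $\mu=1/2$ and $L=3/2$.*

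*Proof.* See Appendix B.

The prices in that proof are not monotone. Linear prices reduce the best factor by at most one.

**Theorem 5.2.** *For every $c<10$ there are public data with the bills (4)–(5), $A_i=\mathbb R$ and $\underline m_i=0$ for which no strategy is $c$-competitive.*

*Proof.* See Appendix B.

In both theorems $N$ depends on $c$, and the ramp limits form a geometric sequence.

Finally, projected or saturated gradient play with the exact aggregate satisfies $F_i(x)\dot x_i\le0$, whatever its gains. No such dynamic has a factor independent of $N$, even on games where Algorithm 1 has the factor 1.

**Proposition 5.3.** *For every $N$ and $T\ge2$ there is a game (4) with quadratic operating costs, smooth player-specific prices, $\mu=1/2$, $L=3/2$ and minimum time $T$, with the following property. Every feasible trajectory with $F_i(x)\dot x_i\le0$ for all $i$ and almost all $t$ has $\|x(t)-x^*\|_R>1$ for $t<N(T-1)$.*

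*Proof.* See Appendix B.

## 6. Conclusion

For strongly monotone games with scalar actions and exactly measured marginal costs, the best deterministic competitive ratio under ramp limits is 11, in the limit of fast communication. One distributed algorithm attains this ratio and has ratio 1 on quadratic costs. For the linear prices (5) we have only located the best ratio in $[10,11]$. Noisy measurements, randomized strategies and nearly equal ramp limits remain to be studied.

## Appendix A. (Communication graph)

Let the $n$ meters form a connected undirected graph, and fix a rooted spanning tree of depth $D$. A sum, minimum or conjunction is collected at the root and returned to all units in $2D$ hops. The constant $\min_iR_i$ is obtained in this way during Step 1.

For the bills (4), a cycle consists of two such passes. The first delivers $\bar z$, $\alpha$, $\bar x$ and the flags. The second delivers $\sum_i(z_i-\Phi_A(z)_i)^2$. Thus $\epsilon$ is the duration of $4D$ hops, and each message contains a bounded number of reals.

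For general $V_i$, the two passes are replaced by flooding, with $O(n)$ reals per message. Flooding also works on switching digraphs whose union over any $b$ consecutive hops is strongly connected. Each such window informs a new unit, so $2(n-1)b$ hops suffice for a cycle.

## Appendix B

### Proof of Lemma 2.1

Choose $a\in(1,4)$ with $2a>\beta-1$. Choose an integer $j_0\ge2$ with $(\beta-1)y+71\le2ay$ for all $y\ge j_0$, and an integer $J\ge j_0$ with $a(a/4)^{J-j_0}\le1$. Put $h_0=1$, $h_{j+1}=10h_j+72$ and $H=h_{J+1}$.

Suppose a path satisfies (3). For $0<t\le\min\{\tau_j,H\}$, applying (3) at $k=\lceil t\rceil-1$ gives

$$t+\lambda|\zeta(t)|\le(\beta+\lambda)\ell_j+72.$$

Since $\beta+\lambda<10$ and $\ell_{j+1}\le\tau_j$, induction yields $\ell_j\le h_j$ and $\tau_j<h_{j+1}$ for $j\le J$. At $t=\tau_j$ we have $|\zeta|=\ell_j+1$, so

$$u_j:=\tau_j-\ell_j-1\le(\beta-1)\ell_j+71.$$

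Also $u_0>0$ and $\ell_{j+1}\ge\ell_j+1$.

Let $j\ge1$. Between $\tau_{j-1}$ and $\tau_j$, the path starts at modulus $\ell_{j-1}+1$, reaches modulus $\ell_{j+1}$, and ends at modulus $\ell_j+1$ on the opposite side. Hence

$$\tau_j-\tau_{j-1}\ge(\ell_{j+1}-\ell_{j-1}-1)+(\ell_{j+1}+\ell_j+1),$$

that is, $u_j-u_{j-1}\ge2\ell_{j+1}$.

For $j_0\le j\le J$ we obtain $u_j\le2a\ell_j\le a(u_{j-1}-u_{j-2})$. The ratios $r_j=u_j/u_{j-1}>1$ therefore satisfy

$$r_j\le a(1-1/r_{j-1})\le\min\{a,\,(a/4)r_{j-1}\}.$$

This gives $r_J\le a(a/4)^{J-j_0}\le1$, a contradiction. ∎

### Proof of Lemma 4.1

By (2), the reduced box contains $x^*$, so $x^*$ is still the solution on it.

Let $t'$ be the least multiple of $\epsilon$ with $t'\ge T+\epsilon/2$. Suppose Step 4 is still running after time $t'$, and let $y$ be the outputs at that moment. If there is a mismatch at $y$, the step ends one cycle later. Suppose instead that $g_i(y_i)=\hat g_i(y_i)$ for all $i$. Define $\tilde g$ as follows.

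- If $y_i=z_i$, put $\tilde g_i=g_i$.
- Otherwise $|y_i-x_i^0|=R_it'>|x_i^*-x_i^0|$, so $y_i$ separates $x_i^*$ from $z_i$. Put $\tilde g_i=g_i$ on the side of $x_i^*$ and $\tilde g_i=\hat g_i$ on the side of $z_i$.

Both $g$ and $\hat g$ are admissible and they agree at $y$, so $\tilde g$ is admissible. Moreover, $\tilde g(x^*)=g(x^*)$ and $\tilde g(z)=\hat g(z)$. Thus $x^*$ solves the variational inequality of $\tilde g+G$, and the error bound of that map at $z$ equals $\hat E(z)$. By (2), $\|z-x^*\|\le\eta$.

Hence $\|z-x^0\|_R\le T+\epsilon/2\le t'$. All players have arrived, and again the step ends one cycle later. In both cases $\theta\le t'+\epsilon\le T+3\epsilon$.

If Step 6 is entered from Step 4, then $g(z)=\hat g(z)$, so $E(z)=\hat E(z)\le\eta$. If it is entered from Step 5, then $E(z)\le\eta$ by the stopping rule. Now apply (2). ∎

### Proof of Theorem 4.2

By (2), the reduced box has diameter at most $\Delta$. All motion takes place in it. Steps 1–5 and the first move of Step 6 obey the ramp limits by construction. The sides of the final box have length at most $2\eta\le\epsilon R_i$, so each later move fits in one cycle. This proves feasibility and the uniform bound.

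The $j$-th iterate of Step 3 has $\hat E\le\kappa\Delta q^j$. Step 3 therefore takes at most $K+1$ cycles, and Step 4 starts by time $(K+4)\epsilon$.

Suppose Step 5 is executed. Each iterate $z$ lies in the visited box, so $g(z)$ is known. Measure time from the start of $\zeta$. Put $T'=\max\{T,\theta\}$, and choose $j\ge0$ with $2^j\theta\le T'\le2^{j+1}\theta$. The path passes one of $\pm T'$ by its turn of modulus $2^{j+1}\theta$. It is at the other one at time

$$t_c=2(2+4+\dots+2^{j+1})\theta+T'\le9T'-4\theta.$$

From then on the visited box contains $x^*$, and each iteration multiplies $\|z-x^*\|$ by at most $q$. By (2), Step 5 stops at a time $t_s\le t_c+(K+2)\epsilon$. The function $t+|\zeta(t)|$ is nondecreasing and 2-Lipschitz, so

$$t_s+|\zeta(t_s)|\le10T'-4\theta+2(K+2)\epsilon.$$

By Lemma 4.1, the move to $z$ takes at most $|\zeta(t_s)|+T+\epsilon/2$. Confirming arrival takes at most $2\epsilon$. Adding the time $(K+4)\epsilon+2\theta$ spent before $\zeta$ starts, the final iteration begins by time

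$$10T'-2\theta+T+(3K+11)\epsilon.$$

If $T'=T$, then $10T'-2\theta\le10T$. If $T'=\theta$, then $10T'-2\theta=8\theta\le8T+24\epsilon$. The final iteration thus begins by $11T+(3K+35)\epsilon$.

If Step 5 is skipped, the final iteration begins by $(K+4)\epsilon+\theta+2\epsilon\le T+(K+9)\epsilon$.

The final box contains $x^*$, so the $j$-th final iterate is within $q^j\min\{\eta,\Delta\}$ of $x^*$. During a move, each coordinate lies between those of two consecutive iterates. This proves (6).

For quadratic costs $\hat g=g$, so Step 5 is skipped. Player $i$ reaches $z_i$ by time $(K+4)\epsilon+T_i+\epsilon/2$ and afterwards stays in $[z_i-\eta,z_i+\eta]$. This interval contains $x_i^*$, which proves (7). ∎

In the remaining proofs $x^0=0$, $c_i=0$ and $\xi_i=x_i/R_i$, so each $\xi_i$ is a path. For a $c$-competitive strategy and a game with $T\ge1$, the ramp limit gives

$$|\xi_i(t)-\xi_i^*|\ge d>1\quad\Longrightarrow\quad t+d-1\le cT.\tag{8}$$

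### Proof of Theorem 5.1

We may assume $2\le c<11$. Take $H$ from Lemma 2.1 with $\beta=c-2$ and $\lambda=1$. Put $M=H+3$ and $Q=24M$. Define $n_H=1$ and $n_k=(k+1)(n_{k+1}+1)$ for $k<H$, and let $N=n_0+1$. Let $R_i=\Lambda^{-i}$, including $R_0=1$, and $A_i=R_i[-M-1,M+1]$, with $\Lambda$ chosen below.

*Prices.* Let $Z=Q^{-1}\mathbb Z\cap[-M-1,M+1]$. Define the *signal* $w_i(\xi_1,\dots,\xi_{i-1})$ by

$$w_1=3,\qquad w_{i+1}=w_i-Q(\xi_i-w_i).$$

Fix a smooth $\chi$ that equals 1 on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|\chi'|\le3$. For $y\in Z^{i-1}$ put $s(y)=\sum_{l<i}R_ly_l$, and set

$$J_i(s)=R_i\sum_{y\in Z^{i-1}}w_i(y)\,\chi\!\left(\frac{4Q\,(s-s(y))}{R_{i-1}}\right).$$

Let $\Lambda\ge1+8Q(M+1)$, so that $(M+1)\sum_{j>l}R_j\le R_l/(8Q)$ for every $l$. Comparing two words at their first difference shows that their values $s(y)$ are at least $R_{i-1}/(2Q)$ apart. Thus at most one term of $J_i$ is nonzero at any point. For $\xi\in Z^N$, the aggregate $\bar x$ lies on the plateau of the term $y=(\xi_1,\dots,\xi_{i-1})$. Since $G_i=-J_i(\bar x)-J_i'(\bar x)x_i$, we get

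$$F_i(x)=g_i(x_i)-R_iw_i(\xi_1,\dots,\xi_{i-1})\qquad(\xi\in Z^N).\tag{9}$$

The finitely many numbers $w_i(y)$ do not depend on $\Lambda$. Hence $J_i'=O(\Lambda^{-1})$ and $x_iJ_i''=O(\Lambda^{-2})$ on $A$. Fix $\Lambda$ so large that $G$ is $\frac14$-Lipschitz. Assumption 1 then holds with the stated constants.

*Costs.* A player is *plain* if $g_i(x_i)=x_i$. For integers $\omega,\omega'\in[-M,M]$, it is *marked from $\omega$ to $\omega'$* if

$$g_i(R_i\xi)=R_i\big(\xi-\delta\,\chi(\xi-\omega)\big),\qquad\delta=(\omega-\omega')/Q.$$

This is admissible because $|\delta|\le1/12$. By (9), a plain player with signal $\omega$ has $F_i=0$ at $\xi_i=\omega$, and passes on the signal $\omega$. A marked player with signal $\omega$ has $F_i=0$ at $\xi_i=\omega+\delta\in Z$, and passes on $\omega'$. In all games below, this recursion produces a zero of $F$, which is the NE.

*The adversary.* Suppose a $c$-competitive strategy exists. For $k=0,\dots,H$ we construct a game $\Gamma_k$, a player $v_k$, a set $S_k$ of at least $n_k$ players with indices above $v_k$, and integers $\omega_k$ and $\Theta_k\in[3,M]$. They satisfy:

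(a) All players $i\ge v_k$ are plain. At the NE, all signals are integers of modulus at most $\Theta_k$, and the signal of $v_k$ is $\omega_k$.

(b) $|\xi_{v_k}(t)-\omega_k|>1$ for $t\le k$.

(c) $\Theta_k\le m_i(k)+3$ for $i\in S_k$, where $m_i$ is the covered radius of $\xi_i$.

Start with all players plain, $v_0=1$, $S_0=\{2,\dots,N\}$ and $\omega_0=\Theta_0=3$. Let $\Gamma_k[\omega']$ be $\Gamma_k$ with $v_k$ marked from $\omega_k$ to $\omega'$. By (b) and causality, it has the same trajectory as $\Gamma_k$ on $[0,k]$. Its NE has $\xi_i^*=\omega'$ for all $i>v_k$.

To pass to $k+1$, group $S_k$ by the value of $\lfloor m_i(k)\rfloor\in\{0,\dots,k\}$. Take a largest group, and let $j$ be its value. Let $v_{k+1}$ be its first member, and let $S_{k+1}$ consist of the others.

There is a sign $e$ with $e\,\xi_{v_{k+1}}<j+1$ on $[0,k]$. Put

$$\omega_{k+1}=e(j+3),\qquad\Gamma_{k+1}=\Gamma_k[\omega_{k+1}],\qquad\Theta_{k+1}=\max\{\Theta_k,j+3\}.$$

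Then $e\,\xi_{v_{k+1}}<j+2$ on $[0,k+1]$, which gives (b). Properties (a) and (c) follow from the choice of the group.

*The contradiction.* Take $i\in S_H$, and let $\zeta=\xi_i$ in $\Gamma_H$. For each $k\le H$, this path agrees on $[0,k]$ with the one in $\Gamma_k$. Choose $\omega'=\pm\Theta_k$ with $\omega'\zeta(k)\le0$. The game $\Gamma_k[\omega']$ has $1\le T\le\Theta_k+1$, so (8) gives

$$k+|\zeta(k)|+\Theta_k-1\le c(\Theta_k+1).$$

By (c), $\Theta_k\le\ell(k)+4$. Hence $k+|\zeta(k)|\le(c-1)\ell(k)+5c-3$ for all $k\le H$, contrary to Lemma 2.1. ∎

### Proof of Theorem 5.2

We may assume $1\le c<10$. Take $H$ from Lemma 2.1 with $\beta=c-1$ and $\lambda=0$, and put $M=H+6$. Fix a sequence $(\pi_i)_{i\ge1}$ dense in $\mathbb R$. The $N$-player data have $\rho=1$, $\sigma_i=-\pi_i$, $R_i=2^{-i}$ and slope bounds $[0,S_N]$. The number $\alpha=\alpha_N\in[-M,M]$ is fixed below, independently of any strategy. Then

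$$F_i(x)=g_i(x_i)+x_i+\pi_i-(\alpha-\bar x),$$

and Assumption 1 holds with $\mu=1$. We call a set of players *dense* in an interval if their numbers $\pi_i$ are dense in it.

*Walls and clearing prices.* Give player $i$ an upper and a lower *wall* $W_i^\pm\in[0,M]$, and the marginal cost

$$g_i(x_i)=S_N\big(x_i-\Pi_{[-R_iW_i^-,\,R_iW_i^+]}x_i\big).$$

Put

$$r_i(p)=\Pi_{[-W_i^-,W_i^+]}\frac{p-\pi_i}{R_i},\qquad\Psi(p)=p+\sum_iR_ir_i(p).$$

The *clearing price* is the unique $p$ with $\Psi(p)=\alpha$; it has $|p|\le2M$. For this $p$, set $y_i=R_ir_i(p)+(p-\pi_i-R_ir_i(p))/(1+S_N)$. Then $g_i(y_i)+y_i+\pi_i=p$. For fixed $N$ it follows that $F(y)=O(1/S_N)$, uniformly in the walls. Since $\|y-x^*\|\le\|F(y)\|$, we can fix $S_N$ so large that, for all walls,

$$|\xi_i^*-r_i(p)|\le1\qquad\text{for all }i.\tag{10}$$

*The construction.* Suppose that for every large $N$ there is a $c$-competitive strategy. At each step $k=0,\dots,H$ we choose an integer $\zeta(k)$, a price $p_k$, a player $v_k$ called the *tuner*, an index $n_k\ge v_k$, and an infinite set $\mathcal N_k$ of sizes. The sets $\mathcal N_k$ decrease. For each $N\in\mathcal N_k$ we also choose a game $\Gamma_k^N$, whose players are divided into *living* and *retired* ones. Let $X_k$ be the set of players living in $\Gamma_k^N$ for all large $N\in\mathcal N_k$.

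The integers $\zeta(k)$ start at 0 and change by at most 1, so they interpolate to a path. Its scale is an integer and changes only at integer times. Put

$$a^\pm(k)=\max_{j\le k}(\pm\zeta(j)),\qquad W^\pm(k)=\max\{\ell(k),a^\pm(k)\}+5,\qquad W^\pm(-1)=6.$$

The $W^\pm(k)$ are nondecreasing and at most $M-1$. At most one of $a^\pm(k)$ exceeds $\ell(k)$. We call step $k$ *tilted upward* if $a^+(k)$ does, *tilted downward* if $a^-(k)$ does, and *balanced* otherwise. A step at which the scale changes is balanced.

We maintain the following properties.

(A) The clearing price of $\Gamma_k^N$ is $p_k$. Living players have indices above $n_k$ and both walls equal to $M$. They and $v_k$ satisfy $\lfloor\xi_i(j)\rfloor=\zeta(j)$ for $j=0,\dots,k$.

(B) A player retired at step $j$ receives the walls $W^\pm(j-1)$. The tuner $v_j$ is retired at step $j$, and one of its walls is moved by at most 1 at step $j+1$. Walls of retired players are otherwise never changed.

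(C) $|\pi_{v_k}-p_k|>(M+1)R_{v_k}$ and $2M2^{-n_k}\le R_{v_k}/2$.

(D) If step $k$ is balanced, $X_k$ is dense in a neighborhood of $p_k$. If it is tilted upward, then $p_k=p_{k-1}$, all living players have $\pi_i>p_k$, and every interval $(p_k,p_k+\delta)$ contains an open interval in which $X_k$ is dense. The mirror statement holds for a downward tilt.

Let $I_k=\{p:|p-p_k|<R_{v_k}/(2n_k+2)\}$.

*Tuning claim.* In $\Gamma_k^N$, give any set of living players the walls $W^\pm(k)$, and let $p\in I_k$. Then moving one wall of $v_k$ by at most 1 makes $p$ the clearing price, and the trajectory on $[0,k+1]$ is unchanged.

Indeed, each $R_ir_i$ is 1-Lipschitz, and only players above $n_k$ have received new walls. By (C),

$$|\Psi(p)-\alpha|\le(n_k+1)|p-p_k|+2M2^{-n_k}\le R_{v_k}.$$

Also $|p-\pi_{v_k}|>MR_{v_k}$, so $r_{v_k}(p)$ sits at a wall wherever that wall is placed in $[0,M]$. Moving it by at most 1 cancels the discrepancy. By (A), every modified player has $\pm\xi_i\le a^\pm(k)+2$ on $[0,k+1]$. Its old and new walls are at least $a^\pm(k)+3$. Causality now proves the claim.

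*Step 0.* Put $\zeta(0)=p_0=0$, and choose $v_0,n_0$ satisfying (C). Retire the players $i\le n_0$ with walls 6, and give all others walls $M$. Define $\alpha_N=\Psi(0)$, and let $\mathcal N_0$ consist of all large $N$.

*From $k$ to $k+1$.* By symmetry, assume that step $k$ is tilted upward, or is balanced with $\zeta(k)\ge0$. Since $\ell\ge1$, step $k+1$ cannot be tilted downward.

By a diagonal argument, pass to an infinite subset of $\mathcal N_k$ along which $\lfloor\xi_i(k+1)\rfloor$, computed in $\Gamma_k^N$, is eventually constant for each $i$. These limits split $X_k$ into at most three classes, with values $\zeta(k)-1$, $\zeta(k)$ and $\zeta(k)+1$.

By (D), there is a sequence of open intervals in $I_k\cap(p_k,\infty)$, tending to $p_k$, in each of which $X_k$ is dense. A finite union of nowhere dense sets is nowhere dense. Hence one class $Y$ is dense in an open subinterval of infinitely many of them. Let $\zeta(k+1)$ be the value of $Y$, and let $O$ be one of these subintervals.

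Put $p_{k+1}=p_k$ if step $k+1$ is tilted, and choose $p_{k+1}\in O$ otherwise. Since $Y$ is dense in $O$ and $R_i\to0$, some $v_{k+1}\in Y$ satisfies $\pi_{v_{k+1}}>p_{k+1}+(M+1)R_{v_{k+1}}$. Choose $n_{k+1}$ as in (C). Discard finitely many sizes, so that $N\ge n_{k+1}$ and $v_{k+1}$ is living with $\lfloor\xi_{v_{k+1}}(k+1)\rfloor=\zeta(k+1)$. This defines $\mathcal N_{k+1}$.

Retire every living player with $i\le n_{k+1}$ or $\lfloor\xi_i(k+1)\rfloor\ne\zeta(k+1)$. If step $k+1$ is tilted, also retire those with $\pi_i\le p_k$. The tuning claim with $p=p_{k+1}$ gives $\Gamma_{k+1}^N$, and (A)–(C) hold. The set $X_{k+1}$ contains all but finitely many members of $Y$ with $\pi_i>p_k$, so (D) holds too.

*The contradiction.* Fix $k\le H$ and write $\ell=\ell(k)$. By symmetry, assume that step $k$ is not tilted downward. Let $j\le k$ be the last balanced step. Steps $j+1,\dots,k$ are tilted upward, so $p_j=p_k$, $\ell(j)=\ell$, and

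$$W^\pm(j)=W^-(k)=\ell+5.$$

By (D) at step $j$, there is a player $u\in X_j$, not a tuner, with

$$[\pi_u-MR_u,\ \pi_u+MR_u]\subset I_k\cap(-\infty,p_k).$$

Take $N\in\mathcal N_k$ so large that $u$ is living in $\Gamma_j^N$. Choose a sign $e$ with $e\,\xi_u(k)\le0$ in $\Gamma_k^N$.

As an alternative step $k+1$, retire all living players of $\Gamma_k^N$, and tune the clearing price to

$$p=\pi_u+e(\ell+5)R_u<p_k.$$

By (B), every lower wall is now at most $\ell+6$. Players with $\pi_i>p_k$ have $r_i(p)\le0$. Players with $\pi_i\le p_k$ were retired by step $j+1$, so their upper walls are at most $\ell+6$. Thus $|r_i(p)|\le\ell+6$ for all $i$.

Player $u$ was retired exactly at step $j+1$. Both its walls equal $\ell+5$, and $r_u(p)=e(\ell+5)$. By (10), this game has $1\le T\le\ell+7$ and $|\xi_u(k)-\xi_u^*|\ge\ell+4$. Then (8) gives $k+\ell+3\le c(\ell+7)$.

Hence $k\le(c-1)\ell(k)+67$ for all $k\le H$, contrary to Lemma 2.1. ∎

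### Proof of Proposition 5.3

Let $R_i=\Lambda^{-i}$, $A_i=[0,TR_i]$, $U_i=x_i^2/2$ and $s_i=T\sum_{l<i}R_l$. Fix a smooth $\varphi$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$, and put

$$J_i(s)=TR_i\,\varphi\big((s-s_i)/R_{i-1}\big).$$

As in the proof of Theorem 5.1, $G$ is $\frac14$-Lipschitz on $A$ for large $\Lambda$. The point with $x_i=TR_i$ for all $i$ is a zero of $F$. It is therefore the NE, and the minimum time is $T$.

Let $t_i$ be the first time at which $\bar x\ge s_i-R_{i-1}$, or $\infty$ if there is none. These thresholds increase with $i$, and $t_1=0$. Before $t_i$, each player $l\ge i$ has $F_l=x_l$. Thus $x_l\dot x_l\le0$, and $x_l$ stays at 0.

If $i\ge2$ and $t_i$ is finite, then $\sum_{l<i}x_l(t_i)\ge s_i-R_{i-1}$. This forces $\xi_{i-1}(t_i)\ge T-1$. Since $\xi_{i-1}(t_{i-1})=0$, we get $t_i\ge t_{i-1}+T-1$. Player $N$ therefore stays at 0 until time $(N-1)(T-1)$, and $\xi_N(t)<T-1$ for $t<N(T-1)$. ∎
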